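# How much independence is needed for nonparametric regression between latent variables?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two latent variables are measured by $d$ and $l$ manifest variables in a linear factor model with unknown distributions. Kelava, Kohler and Krzyżak (2014) estimated the regression function between them, assuming that the latent vector and all errors are mutually independent. We study how far this assumption can be weakened. For uncorrelated errors, and under a non-vanishing condition on characteristic functions, we characterize the families of mutual independence assumptions that identify the regression function. In particular, three-wise independence is enough and pairwise independence is not, however large $d$ and $l$ are.

We then assume $k$-wise independence, bounded latent variables, bounds on coefficients and moments, and smoothness $p$ of the regression function, where $1\le p\le\kappa=2\lfloor k/2\rfloor$. If $l\ge d$ and the sample size $n$ is at most polynomial in $d$, the minimax $L_2$ error has the exact order
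$$n^{-2p/(2p+1)}+(nd)^{-1/2}+d^{-p\kappa/(p+\kappa)}.$$

*AMS classification:* Primary 62G08; secondary 62C20, 62H25.

*Key words and phrases:* Common factor analysis, identification, $k$-wise independence, latent variables, minimax lower bound.

## 1 Introduction

Traits such as ability or anxiety are recorded through batteries of noisy items. For two traits $Z=(Z_1,Z_2)$ the usual model is
$$X^{(j)}=a_jZ_1+\epsilon_j\quad(j=1,\dots,d),\qquad Y^{(j)}=b_jZ_2+\delta_j\quad(j=1,\dots,l),\tag{1}$$
with $a_1=b_1=1$ and $d,l\ge3$. One observes $n$ independent copies of $(X,Y)$ and wants to recover $m(z)=\mathbf E\{Z_2\mid Z_1=z\}$.

Kelava, Kohler and Krzyżak (2014) showed that the distribution of $Z$ and the function $m$ can be estimated consistently without parametric assumptions. Their uniqueness lemma and their estimate both rest on the mutual independence of $Z,\epsilon_1,\dots,\epsilon_d,\delta_1,\dots,\delta_l$. For a long battery this is a strong requirement. We ask which parts of it are needed, and what accuracy is possible if only every $k$ of these variables are independent.

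Theorem 1 answers the first question for uncorrelated errors, under a non-vanishing condition on characteristic functions. Two suitably placed independent triples, linked by independent pairs, are necessary and sufficient to identify $m$. When the condition fails, identification fails at every mutually independent model with log-Lipschitz densities and nonconstant $m$.

Theorems 2 and 3 answer the second question under the restrictions listed in the abstract. For Lipschitz continuous $m$ the minimax $L_2$ error is then of order $n^{-2/3}+d^{-\kappa/(\kappa+1)}$. Passing from $k=2$ to $k=3$ thus restores identification but leaves this rate unchanged, whereas $k=4$ improves it.

In the example behind the lower bound, a fraction of order $h^p$ of the population shifts all items $X^{(j)}$ by a common amount of order $h$. We show that this is compatible with exact $k$-wise independence when $h^{p+\kappa}$ is of order $d^{-\kappa/2}$. Such a subpopulation can hide oscillations of $m$ of width $h$ and height $h^p$.

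### 1.1 Discussion of related results

Identification from independent measurements goes back to Kotlarski (1967) and Rao (1971). Li (2002) applied it to errors-in-variables regression, and Evdokimov and White (2012) relaxed the conditions on zeros of characteristic functions. The sufficiency half of Theorem 1 applies these classical arguments. The necessity half is the new part.

Sufficient conditions weaker than independence were given by Schennach (2004, 2019), who used mean independence and subindependence. Ben-Moshe (2018) obtained rank conditions for identification in linear models whose unobserved variables form independent subvectors or are mean independent. We allow arbitrary overlapping families of independent sets, and we know of no earlier characterization for them. Our counterexamples multiply a characteristic function by a signed compound Poisson factor, a device from the decomposition theory of distributions (Linnik and Ostrovskii (1977)).

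For model (1), Kohler, Müller and Walk (2015) proved consistency without smoothness assumptions on $m$ for subgaussian variables. With a fixed number of measurements, rates can be logarithmic; see Fan and Truong (1993) for regression with known errors, and Capitao-Miniconi, Gassiat and Lehéricy (2024) for density estimation with unknown errors. Grønneberg and Irmer (2024) gave an asymptotic, population-level justification of regression among factor scores. For observed $Z$ the optimal rate is $n^{-2p/(2p+1)}$ (Stone (1982)). We are not aware of earlier minimax results for $k$-wise independent measurement errors.

Distributions that are $k$-wise independent are well studied on the discrete cube, where the exponent $\lfloor k/2\rfloor$ is familiar; see Benjamini, Gurel-Gurevich and Peled (2012) and O'Donnell and Zhao (2018). The idea of deleting the low-order terms of a density and then restoring positivity appears in Alon et al. (2007) and in O'Donnell and Zhao (2018). Lemma 3 below is an explicit version for location shifts. Our estimate uses a truncated form of the Taylor bias correction of Koltchinskii and Li (2023), applied to the items of each individual.

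### 1.2 Notation

We write $\mathrm i$ for the imaginary unit and $\varphi_V$ for the characteristic function of $V$. For $p\ge1$ and $r=\lceil p\rceil-1$, the norm $\|f\|_{C^p}$ is the maximum of $\|f\|_\infty,\dots,\|f^{(r)}\|_\infty$ and the Hölder constant of $f^{(r)}$ with exponent $p-r$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k$ and $p$, and in lower bounds also on the exponent $B$ of Theorem 2.

### 1.3 Outline

Section 2 treats identification and Section 3 the rate of convergence. Section 4 contains the proofs of the theorems.

## 2 Identification of the latent variable model

We call a model (1) *admissible* if the following hold.

- The coefficients are nonzero, all variables are in $L_2$, and $\mathbf EZ_1^2,\mathbf EZ_2^2>0$.
- The errors are centred and uncorrelated with each other and with $Z_1,Z_2$.
- The characteristic function of each error has no zeros, and $\varphi_{Z_1},\varphi_{Z_2}$ are nonzero on dense sets.

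The variables $Z,\epsilon_1,\dots,\epsilon_d,\delta_1,\dots,\delta_l$ are called *blocks*. Let $\mathcal K$ be a family of sets of blocks that is closed under taking subsets. A model *obeys* $\mathcal K$ if, for every $S\in\mathcal K$, the blocks in $S$ are mutually independent. It is *$k$-wise independent* if it obeys the family of all sets of at most $k$ blocks.

We say that $\mathcal K$ *identifies* $\mathbf P_Z$ if any two admissible models that obey $\mathcal K$ and have the same distribution of $(X,Y)$ have the same $\mathbf P_Z$. It identifies $m$ if any two such models have a common version of $m$. Consider three conditions.

- **(C)** $\{Z,\epsilon_i,\delta_j\}\in\mathcal K$ for some $i,j$.
- **(C$_X$)** In the graph on $\{Z,\epsilon_1,\dots,\epsilon_d\}$ whose edges are the pairs in $\mathcal K$, the connected component of $Z$ contains a three-element set belonging to $\mathcal K$.
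- **(C$_Y$)** The same holds for $\{Z,\delta_1,\dots,\delta_l\}$.

An admissible model is *regular* if its blocks are mutually independent and have positive densities with Lipschitz continuous logarithms. For an example with nonconstant $m$, let $Z_1$, $Z_2-Z_1$ and the errors be independent and logistic.

**Theorem 1.**

*(a) $\mathcal K$ identifies $\mathbf P_Z$ if and only if (C), (C$_X$) and (C$_Y$) hold.*

*(b) $\mathcal K$ identifies $m$ if and only if (C) and (C$_X$) hold.*

*(c) Let any regular model be given. If one of the three conditions fails, there is an admissible model obeying $\mathcal K$ with the same coefficients and the same distribution of $(X,Y)$, but with a different $\mathbf P_Z$. If (C) fails, or if (C$_X$) fails and $m$ is not constant, it can be chosen with a different regression function. The ratio of the two joint densities of the blocks can be made uniformly as close to one as desired.*

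**Remark 1.** Take a regular model for which $\varphi_{(X,Y)}$ has no zeros. By Theorem 1 of Kelava, Kohler and Krzyżak (2014), the empirical distribution of their estimated latent values converges to its $\mathbf P_Z$. Part (c) gives a pairwise independent model that produces the same data, and in this model that limit is wrong. No test can tell the two models apart.

## 3 Estimation of the regression function under $k$-wise independence

Let $k\ge2$, $\kappa=2\lfloor k/2\rfloor$ and $1\le p\le\kappa$. Let $\mathcal D=\mathcal D(k,p,d,l)$ be the class of admissible, $k$-wise independent models with
$$Z\in[0,1]^2,\qquad \mathbf EZ_1,\mathbf EZ_2\ge\tfrac14,\qquad a_j,b_j\in[\tfrac12,2],\qquad \mathbf E\epsilon_j^{2k},\ \mathbf E\delta_j^{2k}\le1,$$
in which $m$ has a version on $\mathbb R$ with $\|m\|_{C^p}\le1$. We do not assume that $Z_1$ has a density. Set
$$\mathcal R_n=\inf_{\hat m}\sup_{\mathcal D}\mathbf E\int|\hat m-m|^2\,d\mathbf P_{Z_1},\qquad r(n,d)=n^{-\frac{2p}{2p+1}}+(nd)^{-\frac12}+d^{-\frac{p\kappa}{p+\kappa}},$$
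where the infimum is over all estimates based on $n$ observations.

**Theorem 2.** *Let $k\ge2$, $1\le p\le\kappa$, $B\in\mathbb N$ and $d,l\ge3$.*

*(a) If $n\le d^B$, then $\mathcal R_n\gtrsim r(n,d)$.*

*(b) If $k=2$ and $l\le d^B$, this bound holds for every $n$. Moreover, $\mathcal D$ then contains two models with the same distribution of $(X,Y)$ and with $Z_1$ uniform on $[0,1]$, whose regression functions satisfy*
$$\int_0^1|m_0-m_1|^2\,dz\gtrsim d^{-2p/(p+2)}.$$

The proof uses only models with coefficients one and logistic errors. So the bound remains valid when the coefficients and the distribution of each error are known.

We now construct an estimate that attains this bound. Let $l\ge d\ge\max\{3,\kappa\}$ and $n\ge2$. Divide the $X^{(j)}$ into $\kappa$ groups of at least $\lfloor d/\kappa\rfloor$ items. Let $\bar X_0,\dots,\bar X_{\kappa-1}$ be the group averages, and let $\bar Y$ be the average of all $Y^{(j)}$.

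The first $\lfloor n/2\rfloor$ observations serve to estimate the averaged coefficients. Divide the sample mean of $\bar X_\nu$ by the larger of $1/4$ and the sample mean of $X^{(1)}$, and let $\hat a_\nu$ be the projection of this ratio onto $[1/2,2]$. Define $\hat b$ in the same way from $\bar Y$ and $Y^{(1)}$. For each remaining observation form the scores
$$A_\nu=\bar X_\nu/\hat a_\nu,\qquad A_*=\bar Y/\hat b.$$

Let $h$ be the smallest integer power of two with $h\ge\max\{n^{-1/(2p+1)},d^{-\kappa/(2p+2\kappa)}\}$. Put $\lambda_j=t_j=1$ for $j<p$, and $\lambda_j=h^{p-j}$, $t_j=h$ for $j\ge p$. As a substitute for $F(Z_1)$ we use
$$TF=\sum_{j=0}^{\kappa-1}\frac{F^{(j)}(A_0)}{j!}\,\Pi_j,\qquad \Pi_j=\prod_{\nu=1}^j(A_\nu-A_0)\,1_{\{|A_\nu-A_0|\le t_j\}},\qquad\Pi_0=1.$$
Let $\mathcal F$ consist of the $\kappa$ times continuously differentiable functions $f$ supported in $[-2,3]$ with
$$\|f\|_{C^p}\le c_1,\qquad\|f^{(j)}\|_\infty\le c_1\lambda_j\quad(j=0,\dots,\kappa).\tag{2}$$
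Let $L_n(f)$ be the average of
$$\ell_f=T(f^2)-2A_*\,Tf$$
over the remaining observations. The estimate $m_n$ is any measurable choice in $\mathcal F$ that minimizes $L_n$ up to $1/n$.

**Theorem 3.** *Let $k\ge2$, $1\le p\le\kappa$, $l\ge d\ge\max\{3,\kappa\}$ and $n\ge2$. For a suitable constant $c_1=c_1(k,p)$,*
$$\sup_{\mathcal D}\mathbf E\int|m_n-m|^2\,d\mathbf P_{Z_1}\lesssim r(n,d).$$

**Corollary 1.** *Under the assumptions of Theorem 3, suppose that $n\le d^B$, or that $k=2$ and $l\le d^B$. Then $\mathcal R_n\asymp r(n,d)$. For $p=1$ this reads*
$$\mathcal R_n\asymp n^{-2/3}+d^{-\kappa/(\kappa+1)},$$
*which is of order $\min\{n,d\}^{-2/3}$ for both $k=2$ and $k=3$.*

**Proof.** Combine Theorems 2 and 3. For $p=1$ use $(nd)^{-1/2}\le\max\{1/n,1/d\}$. □

**Remark 2.** The middle term of $r(n,d)$ can dominate, for instance when $p=\kappa=4$ and $n=d^2$. The estimate depends on $k$ and $p$. We do not determine the rate for $p>\kappa$, for $l<d$, or outside the polynomial ranges of Corollary 1.

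## 4 Proofs

### 4.1 Proof of Theorem 1

**Lemma 1.** *Let $\pi$ be a probability density on $\mathbb R^N$ with Lipschitz continuous logarithm, finite second moments and characteristic function $\varphi$. Let $\Theta(\xi)=\sum_xc_xe^{\mathrm i\xi\cdot x}$ be a finite sum with real $c_x$ and $\Theta(\xi)=O(|\xi|^3)$ at zero. For small $|\eta|$, the function $\varphi e^{\eta\Theta}$ is the characteristic function of a density $\pi_\eta$ with the same first and second moments as $\pi$. Moreover $\pi_\eta/\pi\to1$ uniformly as $\eta\to0$.*

**Proof.** Let $\rho$ be the signed measure with mass $c_x$ at $x$, and set
$$\pi_\eta=\sum_{r\ge0}\frac{\eta^r}{r!}\,\pi*\rho^{*r}.$$
The Lipschitz condition gives $|\pi*\rho^{*r}|\le c^r\pi$ for some $c$. Hence $|\pi_\eta-\pi|\le(e^{c|\eta|}-1)\pi$. The Fourier transform of $\pi_\eta$ is $\varphi e^{\eta\Theta}$, which agrees with $\varphi$ at zero up to second order. □

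The theorem is proved in four steps.

*Step 1: sufficiency.* For $i\ne j$ we have $\mathbf EX^{(i)}X^{(j)}=a_ia_j\mathbf EZ_1^2$. Since $d\ge3$, ratios of these moments determine the $a_j$. The $b_j$ are determined in the same way.

Put $V_0=-Z_1$ and $V_j=\epsilon_j/a_j$. Then $V_j-V_0=X^{(j)}/a_j$, so all differences $V_i-V_j$ are known functions of $X$. All means $\mathbf EV_j$ are known as well. If $V_i,V_j,V_r$ are independent and $i,j\ge1$, then
$$\frac{\mathbf E\{(V_i-V_r)e^{\mathrm iu(V_i-V_j)}\}}{\mathbf E\{e^{\mathrm iu(V_i-V_j)}\}}=-\mathrm i\,\frac{\varphi_{V_i}'(u)}{\varphi_{V_i}(u)}-\mathbf EV_r,$$
which determines $\varphi_{V_i}$. Along any edge of the graph, $\varphi_{V_i-V_j}(u)=\varphi_{V_i}(u)\varphi_{V_j}(-u)$. Thus $\varphi_{V_i}$ determines $\varphi_{V_j}$ on a dense set, and by continuity everywhere. So (C$_X$) determines the distributions of $Z_1$ and of every $\epsilon_i$ connected to $Z$.

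If $\{Z,\epsilon_i,\delta_j\}\in\mathcal K$, then $\epsilon_i$ and $\delta_j$ are adjacent to $Z$, and
$$\mathbf E\{Y^{(j)}e^{\mathrm iuX^{(i)}}\}=b_j\varphi_{\epsilon_i}(u)\,\mathbf E\{m(Z_1)e^{\mathrm iua_iZ_1}\},$$
$$\varphi_{(X^{(i)},Y^{(j)})}(u,v)=\varphi_Z(a_iu,b_jv)\,\varphi_{\epsilon_i}(u)\,\varphi_{\delta_j}(v).$$
Under (C$_X$) the first identity determines $m$. Under (C$_X$) and (C$_Y$) the second determines $\mathbf P_Z$.

*Step 2: reduction of (c) to a linear problem.* Let $\pi$ be the joint density of $(Z,\epsilon,\delta)$ in the regular model. Write $\xi=(s,t,v)\in\mathbb R^2\times\mathbb R^d\times\mathbb R^l$. Suppose that $\Theta$ is as in Lemma 1 and has two further properties.

1. $\Theta(s,t,v)=0$ whenever $s=(a\cdot t,b\cdot v)$.
2. For each $S\in\mathcal K$, if the arguments of the blocks outside $S$ are set to zero, then $\Theta$ is a sum of functions each involving a single block.

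The model with density $\pi_\eta$ is admissible by Lemma 1, because $e^{\eta\Theta}$ has no zeros. By property 1 it has the same $\varphi_{(X,Y)}$. By property 2 the joint characteristic function of the blocks in $S$ factorizes, so the model obeys $\mathcal K$. Below we write $\omega(u)=e^{\mathrm iu}-1$.

*Step 3: the case that (C) fails.* Take
$$\Theta(s,t,v)=\omega(s_1)\big(\omega(s_1)\omega(s_2)-\omega(a\cdot t)\,\omega(b\cdot v)\big).$$
Property 1 is clear. Let $S\in\mathcal K$. If $Z\notin S$, the restriction of $\Theta$ is zero. Otherwise $S$ contains no $\epsilon_i$ or no $\delta_j$, and the restriction is $\omega(s_1)^2\omega(s_2)$. This proves property 2.

The new characteristic function of $Z$ is $\varphi_Z(s)\exp(\eta\,\omega(s_1)^2\omega(s_2))$. Setting $s_2=0$ shows that $\mathbf P_{Z_1}$ is unchanged. Differentiating in $s_2$ at zero shows that $\mathbf E\{m(Z_1)e^{\mathrm is_1Z_1}\}$ changes by $\eta\,\omega(s_1)^2\varphi_{Z_1}(s_1)$. Hence $m$ and $\mathbf P_Z$ change.

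*Step 4: the case that (C$_X$) fails.* Give $Z$ the index $0$ and $\epsilon_j$ the index $j$, and let $I$ be the connected component of $0$. Put $\alpha(x)=e^{\mathrm ix}-e^{-\mathrm ix}$ and
$$q(x,y)=(e^{-\mathrm ix}+e^{-\mathrm iy})\big(\alpha(x)^2-\alpha(x)\alpha(y)+\alpha(y)^2\big).$$
Since $\omega(x+y)(e^{-\mathrm ix}+e^{-\mathrm iy})=\alpha(x)+\alpha(y)$, we have
$$\omega(x+y)\,q(x,y)=\alpha(x)^3+\alpha(y)^3.\tag{3}$$
For $\lambda>0$ let $u_0=-\lambda s_1$ and $u_j=\lambda a_jt_j$, and define
$$\Theta=\omega(u_0+\dots+u_d)\Big[\sum_{j\in I}q(u_j,0)+\sum_{i,j\in I,\ i<j}\big(q(u_i,u_j)-q(u_i,0)-q(u_j,0)\big)\Big].$$
This sum has real coefficients, vanishes to third order at zero, and has property 1.

Let $S\in\mathcal K$. The indices of $S\cap\{Z,\epsilon_1,\dots,\epsilon_d\}$ form a clique of the graph. If the clique is disjoint from $I$, the bracket vanishes. Otherwise the clique lies in $I$, and it has at most two elements because (C$_X$) fails. For a clique $\{i,j\}$ the bracket equals $q(u_i,u_j)$, so $\Theta=\alpha(u_i)^3+\alpha(u_j)^3$ by (3). For a clique $\{i\}$ we get $\Theta=\alpha(u_i)^3$. This proves property 2. It also shows that $\varphi_Z$ is multiplied by $\exp(\eta\,\alpha(-\lambda s_1)^3)$, so $\mathbf P_Z$ changes.

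We now show that $m$ changes for some $\lambda$ unless it is constant. Let $f$ be the density of $Z$, let $f_1$ be its first marginal, and put $M(z)=\int z_2f(z,z_2)\,dz_2$. Then $m=M/f_1$. The functions $f_1,M$ and their counterparts $f_{1,\eta},M_\eta$ in the new model are continuous, since $\log f$ is Lipschitz. Set
$$N_z(\lambda)=M(z+\lambda)-m(z)f_1(z+\lambda),\qquad D_z(\lambda)=N_z(\lambda)-N_z(-\lambda).$$
The series in Lemma 1 gives
$$M_\eta(z)-m(z)f_{1,\eta}(z)=\eta\big(D_z(3\lambda)-3D_z(\lambda)\big)+O(\eta^2).$$
If the coefficient of $\eta$ is nonzero for some $z$ and $\lambda$, the regression function changes near $z$ for all small $\eta\ne0$.

Otherwise $D_z(3\lambda)=3D_z(\lambda)$ for all $z$ and $\lambda$. Integrating absolute values over $\lambda>0$ gives $D_z=0$, since $D_z$ is integrable. So $N_z$ is even, and
$$0=\int\lambda N_z(\lambda)\,d\lambda=\operatorname{Cov}(Z_1,Z_2)+(\mathbf EZ_1-z)(\mathbf EZ_2-m(z))\quad\text{for all }z.$$
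The choice $z=\mathbf EZ_1$ shows that the covariance is zero. It follows that $m$ is constant.

Failure of (C$_Y$) changes $\mathbf P_Z$ by the symmetric construction. This proves (c), and (c) implies necessity in (a) and (b). □

### 4.2 Proof of Theorem 2

All coefficients in this subsection equal one. Let $\varrho$ be a centred logistic density with $2k$-th moment one. Its characteristic function has no zeros, and $|\varrho^{(r)}|/\varrho$ is bounded for every $r$. The latent variables below are bounded, so their characteristic functions have only isolated zeros.

For $x\in\mathbb R^d$ and $y\in\mathbb R$ put
$$\Phi_u(x)=\prod_{j=1}^d\varrho(x_j-u),\qquad\Phi=\Phi_0,\qquad\psi_u(y)=\frac{\varrho(y-u)}{\varrho(y)}-1.$$
Each $\psi_u$ is *centred*, meaning that $\int\psi_u\varrho=0$. The function $\psi_u(y)$ and each of its derivatives in $u$ are bounded uniformly in $y$ and $|u|\le1$.

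A function $N$ on $\mathbb R^d$ is called *$k$-null* if every marginal of $N\Phi$ on at most $k$ coordinates vanishes, including its total integral. A product of more than $k$ bounded centred functions of distinct coordinates is $k$-null. Therefore, with
$$L_u(x)=\sum_{|I|\le k}\ \prod_{j\in I}\psi_u(x_j),$$
where $I$ runs over subsets of $\{1,\dots,d\}$, the function $N_u=\Phi_u/\Phi-L_u$ is $k$-null.

For functions $\chi,\chi_1,\dots,\chi_r$ on $\mathbb R$ define
$$S(\chi)=d^{-1/2}\sum_{j=1}^d\chi(x_j),\qquad U(\chi_1,\dots,\chi_r)=d^{-r/2}\sum_{j_1,\dots,j_r\text{ distinct}}\ \prod_{i=1}^r\chi_i(x_{j_i}).$$
We write $U_r(\chi)$ when all $r$ arguments equal $\chi$. Then $L_u=1+\sum_{r=1}^kd^{r/2}U_r(\psi_u)/r!$.

**Lemma 2.** *If $r\ge2$ and all $|\chi_i|\le1$, then, with a constant $c(r)$ depending only on $r$,*
$$\Big|U(\chi_1,\dots,\chi_r)-\prod_{i=1}^rS(\chi_i)\Big|\le c(r)\big(1+\max_i|S(\chi_i)|\big)^{r-2}.$$

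**Proof.** By inclusion–exclusion, $U$ is a linear combination of the products
$$\prod_{C\in\mathcal P}\Big(d^{-|C|/2}\sum_{j=1}^d\prod_{i\in C}\chi_i(x_j)\Big)$$
over the partitions $\mathcal P$ of $\{1,\dots,r\}$. The coefficients do not depend on $d$, and the partition into singletons has coefficient one. Every other partition has at most $r-2$ singletons. Each factor with $|C|\ge2$ is at most one in absolute value. □

The next lemma places a subpopulation with a common shift inside a $k$-wise independent distribution.

**Lemma 3.** *Let $h=d^{-\kappa/(2p+2\kappa)}$, $J\in\mathbb N$ and $Jh\le1$. There are $\gamma=\gamma(k,p,J)>0$ and a function $R$ such that $R-1$ is $k$-null and*
$$R\ge\frac12+\gamma h^p\sum_{j=0}^J\frac{\Phi_{jh}}{\Phi}.$$

**Proof.** Constants in this proof may depend on $J$. Since $p\le\kappa$,
$$(h\sqrt d)^\kappa=h^{-p}\ge1,\qquad h^2\sqrt d\le1.\tag{4}$$
Splitting $\psi_u$ into its odd and even parts in $u$, we can write
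$$\psi_{\pm jh}=\pm ch\,\alpha_j+ch^2\beta_j\qquad(j=1,\dots,J),$$
where $\alpha_j,\beta_j$ are centred and bounded by one. Let $S^*$ be the maximum of all $|S(\alpha_j)|$ and $|S(\beta_j)|$.

For $r\le k$, expand $d^{r/2}(U_r(\psi_{jh})+U_r(\psi_{-jh}))$ by multilinearity. The terms with an odd number of arguments $\alpha_j$ cancel. In each remaining term this number $i$ is even, so $i\le\kappa$. By Lemma 2 and (4), such a term is bounded by a constant times
$$(h\sqrt d)^i(h^2\sqrt d)^{r-i}(1+S^*)^r\le h^{-p}(1+S^*)^k.$$
Consequently
$$h^p\Big|\sum_{|j|\le J}L_{jh}\Big|\lesssim(1+S^*)^k.$$

The function $W=\sum_{j=1}^J(U_{2k}(\alpha_j)+U_{2k}(\beta_j))$ is $k$-null. By Lemma 2, $W\ge(S^*)^{2k}-c'(1+S^*)^{2k-2}$. Hence $W-h^p\sum_{|j|\le J}L_{jh}\ge-c''$ for a constant $c''>0$. The assertion follows with $\gamma=1/(2c'')$ and
$$R=1+\gamma\Big(W+h^p\sum_{|j|\le J}N_{jh}\Big).\qquad\square$$

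We prove the theorem in five steps. We use Le Cam's two-point bound (Tsybakov (2009), Chapter 2) in the following form. If two models have the same $\mathbf P_{Z_1}$, and their samples have total variation distance at most $1/2$, then $\mathcal R_n\gtrsim\int|m_0-m_1|^2d\mathbf P_{Z_1}$.

In Steps 1–3 we may assume that $d\ge d_0(k,p,B)$. For smaller $d$, use the models constructed for $d_0$ and discard the surplus items.

*Step 1: two models.* Let $J=4(k+B+1)$ and $w_j=(-1)^j\binom Jj$, and take $h$ and $R$ from Lemma 3. The function $\Lambda=\sum_{j=0}^Jw_jL_{jh}$ is, up to sign, a $J$-th difference of $u\mapsto L_u$ with step $h$. Since $L_u$ has $O(d^k)$ summands and $h\le d^{-1/4}$,
$$\|\Lambda\|_\infty\lesssim d^kh^J\le d^{-B-1},\qquad\int\Lambda\Phi=\sum_jw_j=0.\tag{5}$$

Fix a smooth function $g\ge0$, not identically zero, with support in $(0,1)$. For a small constant $c_0>0$ and $K=\lfloor1/((J+1)h)\rfloor$ set
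$$G(z)=c_0h^p\sum_{i=0}^{K-1}g'\big(z/h-i(J+1)\big),\qquad D(z)=\sum_{j=0}^Jw_jG(z-jh).$$
The bumps that form $D$ have disjoint supports in $[0,1]$. Thus
$$\int G=\int D=0,\qquad\|D\|_{C^p}\lesssim c_0,\qquad\int D^2\gtrsim c_0^2h^{2p}.$$

Define two densities for $(Z,\epsilon)$ on $[0,1]^2\times\mathbb R^d$:
$$\pi_0(z,x)=R(x)\Phi(x),$$
$$\pi_1(z,x)=\pi_0(z,x)+g'(z_2)\Big[D(z_1)-G(z_1)\sum_{j=0}^Jw_jN_{jh}(x)\Big]\Phi(x).$$
In both models let $\delta$ be independent of $(Z,\epsilon)$, with density $\Psi(y)=\prod_{j=1}^l\varrho(y_j)$. By the definition of $N_u$,
$$\pi_1-\pi_0=g'(z_2)\sum_{j=0}^Jw_j\big[G(z_1-jh)\Phi(x)-G(z_1)\Phi_{jh}(x)\big]+g'(z_2)G(z_1)\Lambda(x)\Phi(x).\tag{6}$$
For small $c_0$ we have $|w_jg'(z_2)G(z_1)|\le\gamma h^p$, and both $|g'(z_2)D(z_1)|$ and $|g'(z_2)G(z_1)\Lambda(x)|$ are at most $1/8$. Lemma 3 then gives $\pi_1\ge\Phi/4$.

The functions $R-1$ and $N_{jh}$ are $k$-null. So $\pi_0$ and $\pi_1$ integrate to one. Under either of them, $Z$ and any $k$ of the $\epsilon_j$ are mutually independent, and each $\epsilon_j$ has density $\varrho$.

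The densities of $Z$ are $1$ and $1+D(z_1)g'(z_2)$, and both have uniform marginals. The regression functions are $m_0=1/2$ and $m_1=1/2-D\int g$. For small $c_0$ both models belong to $\mathcal D$, and
$$\int_0^1|m_0-m_1|^2\,dz\gtrsim h^{2p}=d^{-p\kappa/(p+\kappa)}.$$

*Step 2: the two samples are close.* Each square bracket in (6) has image zero under the map $(z_1,x)\mapsto(z_1+x_j)_{j\le d}$, because shifting $Z_1$ and shifting all $\epsilon_j$ have the same effect on $X$. By (5), the two distributions of $(X,Y)$ therefore have total variation distance $\lesssim d^{-B-1}$. For $n\le d^B$ the samples have distance $\lesssim1/d$. The two-point bound gives $\mathcal R_n\gtrsim d^{-p\kappa/(p+\kappa)}$.

*Step 3: exact equality for $k=2$.* Let $\dot\Psi=\sum_{j=1}^l\partial\Psi/\partial y_j$, so that $|\dot\Psi|\lesssim l\Psi$. Replace the joint density $\pi_1\Psi$ by
$$\pi_1(z,x)\Psi(y)-G(z_1)g(z_2)\,\Lambda(x)\Phi(x)\,\dot\Psi(y).\tag{7}$$
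For $l\le d^B$ and large $d$ this is positive, by (5) and $\pi_1\ge\Phi/4$.

The subtracted term integrates to zero over each of $z$, $x$ and $y$ separately. Any two blocks leave out at least one of these three groups. Hence all pairwise distributions are unchanged, and the new model lies in $\mathcal D$ with regression function $m_1$.

Integration by parts gives, with $\mathbf 1=(1,\dots,1)$,
$$\int g'(z_2)\Psi(y-z_2\mathbf 1)\,dz_2=\int g(z_2)\dot\Psi(y-z_2\mathbf 1)\,dz_2.$$
So, in the distribution of $(X,Y)$, the subtracted term in (7) cancels the last term of (6). The densities (7) and $\pi_0\Psi$ thus produce the same distribution of $(X,Y)$, and the two-point bound applies for every $n$.

*Step 4: the term $(nd)^{-1/2}$, for all $n,d,l$.* Let all blocks be mutually independent, with error density $\varrho$. Let $Z_1=1/2\pm t$ with equal probabilities, where $t=c(nd)^{-1/4}$. Given $Z_1$, let $Z_2$ be Bernoulli with mean $m_+(Z_1)$ in one model and $m_-(Z_1)$ in the other, where
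$$m_\pm(z)=\tfrac12\pm\tfrac14\sin(z-\tfrac12).$$
Both models are in $\mathcal D$. The densities of $(X-\frac12\mathbf 1,Z_2)$ are
$$\tfrac14(\Phi_t+\Phi_{-t})\pm\tfrac18(2z_2-1)(\sin t)(\Phi_t-\Phi_{-t}).$$
Their squared Hellinger distance is at most a constant times
$$t^2\int\frac{(\Phi_t-\Phi_{-t})^2}{\Phi_t+\Phi_{-t}}\le2t^2\int\big(\sqrt{\Phi_t}-\sqrt{\Phi_{-t}}\big)^2\lesssim dt^4=c^4/n.$$
Here we used that the squared Hellinger distance is subadditive over products. The vector $Y$ arises from $Z_2$ by adding independent noise. For small $c$ the two-point bound therefore gives $\mathcal R_n\gtrsim(nd)^{-1/2}$.

*Step 5: the classical term, for all $n,d,l$.* With the errors of Step 4, the data are a randomization of the latent sample, so the usual bound for observed $Z$ applies. Explicitly, let $Z_1$ be uniform, let $K=\lceil n^{1/(2p+1)}\rceil$, and let $Z_2$ be Bernoulli with mean
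$$\tfrac12+cK^{-p}\sum_{i=0}^{K-1}\pm g'(KZ_1-i).$$
Changing one sign changes $m$ by the order $c^2K^{-2p-1}$ in squared $L_2$ distance. It changes the sample by $O(c^2)$ in squared Hellinger distance. For small $c$, Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives $\mathcal R_n\gtrsim K^{-2p}\gtrsim n^{-2p/(2p+1)}$. □

### 4.3 Proof of Theorem 3

Here $h$ is the bandwidth of Section 3, $\sigma=d^{-1/2}$, and $\|\cdot\|$ is the norm of $L_2(\mathbf P_{Z_1})$. The choice of $h$ implies
$$\sigma\le h^{1+p/\kappa},\qquad\frac1{nh}\le h^{2p},\qquad nh^3\ge1.\tag{8}$$
Let $\Delta_n$ denote the average over the second part of the sample minus the expectation.

For $\eta\in\{1,\frac12,\frac14,\dots\}$ divide $[-2,3)$ into half-open cells of length $\eta$. Let $\mathcal G_\eta$ consist of the functions that vanish outside $[-2,3)$, are bounded by one, and have Lipschitz constant $1/\eta$ on each cell.

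**Lemma 4.** *Let $V$ and $U$ be real functions of one observation, with $U\in L_2$.*

*(a) We have $\mathbf E\sup_{G\in\mathcal G_\eta}|\Delta_n(G(V)U)|\lesssim(\mathbf EU^2/(n\eta))^{1/2}$.*

*(b) Let $\alpha\in[0,1]$. Let $G$ range over the functions supported in $[-2,3]$ that are bounded by one and satisfy $|G(u)-G(v)|\le\min\{|u-v|^\alpha,h^{\alpha-1}|u-v|\}$. Then*
$$\mathbf E\sup_G|\Delta_n(G(V)U)|\lesssim\Gamma\,(\mathbf EU^2/n)^{1/2},\qquad\Gamma=\sum_{\eta\in\{1,\frac12,\dots,h\}}\eta^{\alpha-1/2}.$$

**Proof.** (a) On a cell $I$ with left endpoint $v_0$ we have $G(v)=G(v_0)+\int_IG'(t)1_{\{t\le v\}}dt$. So the supremum is at most
$$\sum_I\Big(|\Delta_n(U1_I(V))|+\frac1\eta\int_I|\Delta_n(U1_I(V)1_{\{t\le V\}})|\,dt\Big).$$
Each summand has expectation $\lesssim(\mathbf E\{U^21_I(V)\}/n)^{1/2}$. Now apply the Cauchy–Schwarz inequality to the $5/\eta$ cells.

(b) Let $G_\eta$ be the step function that agrees with $G$ at the left endpoints of the cells of length $\eta$. Then $G_1\in\mathcal G_1$, $G_\eta-G_{2\eta}\in\eta^\alpha\mathcal G_\eta$ and $G-G_h\in h^\alpha\mathcal G_h$. Apply (a) to each term of the telescoping sum. □

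The theorem is proved in five steps.

*Step 1: preliminaries.* Multiply $m$ by a smooth function that equals one on $[0,1]$ and is supported in $[-1,2]$. Convolve the product, at bandwidth $h$, with a smooth kernel on $[-1,1]$ whose moments of orders $1,\dots,\kappa$ vanish. For $c_1$ large enough this yields $f^*\in\mathcal F$ with $\|f^*-m\|\lesssim h^p$. Also, if $f\in\mathcal F$, then $f^2$ satisfies (2) with a larger constant, since $\lambda_i\lambda_{j-i}\le\lambda_j$.

Let $\bar a_\nu,\bar b,\bar\epsilon_\nu,\bar\delta$ be the averages of the coefficients and errors that correspond to $\bar X_\nu$ and $\bar Y$. Put $\theta_\nu=\bar a_\nu/\hat a_\nu-1$ and $\theta_*=\bar b/\hat b-1$, and let $\theta$ be the largest of their absolute values. Up to a constant, $\theta$ is bounded by the deviations of finitely many sample means of variables with bounded fourth moments. Hence $\mathbf E\theta^4\lesssim n^{-2}$, and by (8),
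$$\mathbf P\{\theta>h\}\lesssim(nh^2)^{-2}\le h^{2p}.$$
The loss is bounded, so we may disregard this event. In Steps 2–4 we condition on the first part of the sample and assume $\theta\le h$.

Set $\tau=\sigma+\theta\le2h$, $\tilde Z_2=(1+\theta_*)Z_2$ and $\tilde m=(1+\theta_*)m$, and put
$$x_\nu=A_\nu-Z_1=\theta_\nu Z_1+\bar\epsilon_\nu/\hat a_\nu,\qquad w=A_*-\tilde Z_2=\bar\delta/\hat b.$$
Let $x$ be the maximum of $|x_0|,\dots,|x_{\kappa-1}|$ and $|w|$. Since $\kappa$ is even and at most $k$, the $\kappa$-th absolute moments of $\bar\epsilon_\nu$ and $\bar\delta$ are the same as under mutual independence. Together with $l\ge d$ this gives
$$\mathbf Ex^\kappa\lesssim\tau^\kappa.\tag{9}$$

*Step 2: the expectation of $\ell_f$.* Let $F\in\{f,f^2\}$ with $f\in\mathcal F$, and let $r\in\{\kappa-1,\kappa\}$. The truncation in $\Pi_j$ is active only if $2x>t_j$, and $\lambda_jt_j^{j-r}\le\lambda_\kappa$. Removing all truncations therefore changes $TF$ by $O(\lambda_\kappa x^r)$. Expanding each $F^{(j)}(Z_1+x_0)$ up to degree $r-1-j$, we obtain
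$$TF=F(Z_1)+\sum_{j=1}^{r-1}F^{(j)}(Z_1)Q_j+O(\lambda_\kappa x^r),\tag{10}$$
where
$$Q_j=\sum_{i=0}^j\frac{x_0^{j-i}}{(j-i)!\,i!}\prod_{\nu=1}^i(x_\nu-x_0).$$
By the binomial theorem, $Q_j$ vanishes when $x_1=\dots=x_j=0$. So every monomial of $Q_j$ contains some $x_\nu$ with $\nu\ge1$ to exactly the first power.

A monomial of degree at most $\kappa-1$ in $x_0,\dots,x_{\kappa-1},w$ expands into terms that involve $Z_1$ and at most $k-1$ errors. Its conditional expectation given $Z$ is thus the same as under mutual independence, where it factorizes over the groups. We have $\mathbf E\{x_\nu\mid Z\}=\theta_\nu Z_1$ and $\mathbf E\{w\mid Z\}=0$. It follows that
$$\mathbf E\{Q_j\mid Z\}=q_j(Z_1)\ \text{ with }\ |q_j|\lesssim\theta\tau^{j-1}\quad(j\le\kappa-1),\qquad\mathbf E\{wQ_j\mid Z\}=0\quad(j\le\kappa-2).$$

Use (10) with $r=\kappa$ for $T(f^2)$ and $\tilde Z_2Tf$, and with $r=\kappa-1$ for $wTf$. By (9),
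$$\mathbf E\ell_f=\|f-\tilde m\|^2-\|\tilde m\|^2+\sum_{j=1}^{\kappa-1}\int\big((f^2)^{(j)}-2\tilde mf^{(j)}\big)q_j\,d\mathbf P_{Z_1}+O(\lambda_\kappa\tau^\kappa).$$
By the Leibniz rule,
$$(f^2)^{(j)}-2\tilde mf^{(j)}=2(f-\tilde m)f^{(j)}+\sum_{i=1}^{j-1}\binom jif^{(i)}f^{(j-i)}.$$
Since $\lambda_i\le h^{1-i}$ for $i\ge1$ and $\tau\le2h$, we conclude that
$$\big|\mathbf E\ell_f-\|f-\tilde m\|^2+\|\tilde m\|^2\big|\lesssim\theta\|f-\tilde m\|+\theta\tau+\lambda_\kappa\tau^\kappa.\tag{11}$$

*Step 3: fluctuations caused by the errors.* Write $\ell_f=f(Z_1)^2-2\tilde Z_2f(Z_1)+H_f$, where
$$\begin{aligned}H_f={}&\int_0^1\big((f^2)'-2\tilde Z_2f'\big)(Z_1+tx_0)\,x_0\,dt-2wf(A_0)\\&+\sum_{j=1}^{\kappa-1}\frac{\Pi_j}{j!}\big((f^2)^{(j)}-2A_*f^{(j)}\big)(A_0).\end{aligned}$$
Each term has the form $G(V)U$, or is an average over $t$ of such terms, and only $G$ depends on $f$. Note that $|A_*|\lesssim1+x$. We apply Lemma 4 to three kinds of terms.

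- For $wf(A_0)$, part (a) with $\eta=1$ gives the bound $\tau/\sqrt n$.
- For the terms with a first derivative, $|U|\lesssim x$, because $|\Pi_1|\le\min\{1,2x\}$. By (2), part (b) applies with $\alpha=\min\{p-1,1\}$ and gives $\tau\Gamma/\sqrt n$. We have both $\Gamma\lesssim h^{-1/2}$ and $\Gamma\lesssim1+h^{p-3/2}\log(2/h)$. Moreover $\sigma\log(2/h)\lesssim h$ by (8). Hence $\tau\Gamma\lesssim\sigma+(h^p+\theta)/\sqrt h$.
- For $j\ge2$, the function $F^{(j)}/\lambda_j$ lies in a constant multiple of $\mathcal G_h$, and $|U|\lesssim(1+x)\lambda_j|\Pi_j|$. If $j\ge p$, then $\mathbf EU^2\lesssim h^{2p}$. If $j<p$, then $\kappa\ge4$ and $|U|\lesssim x^2$, so $\mathbf EU^2\lesssim\tau^4\lesssim\tau^2h$ by (9). In both cases we use part (a) with $\eta=h$.

Together these bounds give
$$\mathbf E\sup_{f\in\mathcal F}|\Delta_nH_f|\lesssim\frac\tau{\sqrt n}+\frac{h^p+\theta}{\sqrt{nh}}.\tag{12}$$

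*Step 4: fluctuations of the latent least squares criterion.* Put $g=f-\tilde m$ and $\zeta=\tilde Z_2-\tilde m(Z_1)$. Up to a term that does not depend on $f$, the expression $f(Z_1)^2-2\tilde Z_2f(Z_1)$ equals $g(Z_1)^2-2g(Z_1)\zeta$.

On each cell of length $h$, let $g_0$ be the Taylor polynomial of $g$ of degree $\lceil p\rceil-1$ at the left endpoint. Since $\|g\|_{C^p}\lesssim1$, the restrictions of $g-g_0$ and $g^2-g_0^2$ to $[-2,3)$ lie in a constant multiple of $h^p\mathcal G_h$. By Lemma 4(a), replacing $g$ by $g_0$ causes an error whose expected supremum is $\lesssim h^p/\sqrt{nh}$.

Both $g_0$ and $g_0^2$ belong to a fixed space of piecewise polynomials of dimension $O(1/h)$. Let $(u_i)$ be an orthonormal basis of this space in $L_2(\mathbf P_{Z_1})$, and define $\xi\ge0$ by
$$\xi^2=\sum_i\Big((\Delta_nu_i(Z_1))^2+(\Delta_n(u_i(Z_1)\zeta))^2\Big).$$
Then $\mathbf E\xi^2\lesssim1/(nh)$. Since $g_0$ is bounded, the Cauchy–Schwarz inequality shows that almost surely, for all $f\in\mathcal F$,
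$$\big|\Delta_n\big(g_0(Z_1)^2-2g_0(Z_1)\zeta\big)\big|\lesssim\xi\|g_0\|\lesssim\xi\,(\|f-\tilde m\|+h^p).\tag{13}$$

*Step 5: conclusion.* By (11)–(13), there are random variables $C$ and $\Xi$, not depending on $f$, such that
$$\big|L_n(f)-C-\|f-\tilde m\|^2\big|\lesssim(\theta+\xi)\|f-\tilde m\|+\Xi\qquad(f\in\mathcal F).$$
Given the first part of the sample, the expectation of $\Xi$ is at most a constant times
$$\theta\tau+\lambda_\kappa\tau^\kappa+\frac\tau{\sqrt n}+\frac{h^p+\theta}{\sqrt{nh}}.$$
Apply the inequality to $m_n$ and to $f^*$. Since $L_n(m_n)\le L_n(f^*)+1/n$ and $\|\tilde m-m\|\le\theta$, we get on the event $\{\theta\le h\}$
$$\|m_n-m\|^2\lesssim h^{2p}+\theta^2+\xi^2+\Xi+1/n.$$
By (8), $\lambda_\kappa\sigma^\kappa\le h^{2p}$. On the same event, $\lambda_\kappa\theta^\kappa\le\theta^2/h$. Taking expectations and using $\mathbf E\theta^2\lesssim1/n$ and (8), we arrive at
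$$\mathbf E\|m_n-m\|^2\lesssim h^{2p}+\frac\sigma{\sqrt n}\lesssim r(n,d).\qquad\square$$
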